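# Asymptotics for EBLUPs in arbitrary two-way crossed designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Berry–Esseen theorem for studentised empirical best linear unbiased predictors (EBLUPs) in two-way crossed mixed effect models, with or without interaction, that holds for every pattern of cell counts. The table may be unbalanced, sparse or disconnected, and the random terms need only four moments. The variance components are estimated by maximum likelihood or restricted maximum likelihood (REML) over a compact set, and they need not be identifiable. Without covariates, the distance to the normal distribution is at most a constant times the root mean squared error of the best linear unbiased predictor (BLUP). Covariates add a leverage term. Thus consistency alone implies asymptotic normality. The rate is sharp, and the implication fails for three crossed factors. We also obtain necessary and sufficient conditions on the cell counts, a consistent estimator of the exact mean squared error, and individual and simultaneous prediction intervals.

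## 1 Introduction

When customers rate films or students answer test items, the data are classified by two crossed factors, and the realised effects of the levels are often the quantities of interest. They are usually predicted by EBLUPs (Henderson, 1975). The tables met in practice are rarely balanced, and in rating data most cells are empty. It is therefore important to know for which tables the usual normal prediction intervals are valid.

Kackar and Harville (1984) and Prasad and Rao (1990) approximated the mean squared error (MSE) of EBLUPs under normality, and Chatterjee, Lahiri and Li (2008) justified parametric bootstrap intervals in normal models. Without normality, Jiang (1998) proved that the empirical distribution of the EBLUPs converges under information conditions, and Lyu and Welsh (2022) found the asymptotic distribution of EBLUPs in nested models.

The closest work to ours is that of Lyu, Sisson and Welsh (2025a). They proved asymptotic linearity and joint central limit theorems for EBLUPs in crossed models under $4+\delta$ moments. Their table is complete and balanced, and the numbers of rows, columns and (with interaction) replicates all diverge. Their argument uses an explicit inverse covariance matrix and the estimation theory of Lyu, Sisson and Welsh (2024). Work on unbalanced crossed designs has treated moment estimators (Gao and Owen, 2020), normal maximum likelihood estimators when all cell counts diverge at the same rate (Jiang, Wand and Ghosh, 2024), and the inverse covariance matrix (Lyu, Sisson and Welsh, 2025b). We know of no central limit theorem for non-normal EBLUPs that covers general unbalanced crossed tables.

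Consider a table with $g$ nonempty rows, $h$ nonempty columns and $m_{ij}\ge0$ observations in cell $(i,j)$. We study the models

$$y_{ijk}=\xi_0+x_{ijk}^\top\xi+\alpha_i+\beta_j+e_{ijk},\tag{1}$$

$$y_{ijk}=\xi_0+x_{ijk}^\top\xi+\alpha_i+\beta_j+\gamma_{ij}+e_{ijk},\tag{2}$$

for $k=1,\dots,m_{ij}$, where $x_{ijk}$ is a nonrandom $p$-vector. The random terms are independent, with zero means and variances $\sigma_\alpha^2,\sigma_\beta^2,\sigma_\gamma^2,\sigma_e^2$.

Our main result is easiest to state for $p=0$. Let $\tau$ be a random effect, a cell-level sum, or any other integer combination of the intercept and the random effects. Let $v$ be the MSE of its BLUP, $\hat v$ the plug-in estimator of $v$, and $\hat\tau$ the EBLUP. Then

$$\sup_x\left|P\{(\hat\tau-\tau)/\hat v^{1/2}\le x\}-\Phi(x)\right|\le Cv^{1/2},$$

where $\Phi$ is the standard normal distribution function and $C$ depends neither on the table nor on $\tau$.

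The proof has two main steps. First, we represent the coefficients of the prediction error as currents in an electrical network, and show that no random term can dominate a small error. The link between least squares and electrical networks is classical (Tjur, 1991; Barooah and Hespanha, 2009), and Jochmans and Weidner (2019) used graph connectivity to study inference for fixed effects. Second, we show that a combination of variance components can matter for the prediction only if the likelihood estimates it accurately. This removes the need to estimate all the components consistently. An inequality of Chen and Shao (2007) then gives the rate.

Section 2 sets out the notation. Section 3 gives the asymptotic linearity and distribution results, and Section 4 expresses their conditions through the cell counts. Section 5 treats MSEs and prediction intervals, and Section 6 concludes. The proofs follow in the Supplementary Material.

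## 2 Notation

Let $n=\sum m_{ij}$, and index the observations by $o=(i,j,k)$. List all the random terms, including the errors, as $u_1,\dots,u_N$. Interactions are listed only for occupied cells, so $N\le4n$. Let $z_s\in\{0,1\}^n$ indicate the observations that contain $u_s$.

The vector $\theta$ collects the $K$ variance components, where $K=3$ in (1) and $K=4$ in (2), and $\theta_s$ is the component belonging to $u_s$. A dot marks the true value of a variance component. Both models have the form

$$y=\mathbf 1\xi_0+X\xi+\sum_sz_su_s,\qquad V(\theta)=\sum_s\theta_sz_sz_s^\top .$$

Put $V=V(\dot\theta)$ and $\varepsilon_s=u_s/\dot\theta_s^{1/2}$. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_r$ for the Euclidean, operator, Frobenius and $L_r$ norms.

A *target* is a nonzero linear combination

$$\tau=\ell_0\xi_0+\ell_x^\top\xi+\sum_s\ell_su_s,$$

where $\ell_x\in\mathbb R^p$, the coefficients $\ell_0,\ell_s$ are integers, and $\ell_s=0$ for the errors. Examples are $\alpha_i$, $\beta_j$, $\gamma_{ij}$, $\alpha_i-\alpha_{i'}$, $\alpha_i+\beta_j+\gamma_{ij}$ and the conditional mean of an observation.

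The predictor $w^\top y$ is unbiased if $\mathbf 1^\top w=\ell_0$ and $X^\top w=\ell_x$. Its error is then $\sum_sf_su_s$, where $f_s=z_s^\top w-\ell_s$. The BLUP $\hat\tau(\theta)$ uses the weights attaining

$$v(\theta)=\min\Big\{\sum_s\theta_s(z_s^\top w-\ell_s)^2:\ \mathbf 1^\top w=\ell_0,\ X^\top w=\ell_x\Big\}>0.\tag{3}$$

Both $\hat\tau(\theta)$ and $v(\theta)$ can be computed from the mixed model equations (Henderson, 1975). For an estimator $\hat\theta$, put

$$v=v(\dot\theta),\qquad\hat v=v(\hat\theta),\qquad\hat\tau=\hat\tau(\hat\theta),\qquad T=(\hat\tau-\tau)/\hat v^{1/2}.$$

Let $v_0\le v$ be the minimum in (3) at $\dot\theta$ when the constraint $X^\top w=\ell_x$ is dropped. It is the MSE of the BLUP when the slopes are known.

Write the generalised least squares estimator of $\xi$ at $\dot\theta$ as $\tilde\xi=\xi+\sum_s\psi_su_s$, and let $\Omega=\operatorname{Var}(\tilde\xi)$. Define

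$$\lambda=\max_s\dot\theta_s\psi_s^\top\Omega^{-1}\psi_s,\qquad\omega=\max_o(x_o-\bar x)^\top\Omega(x_o-\bar x),$$

with $\lambda=\omega=0$ if $p=0$. The number $\lambda$ is the analogue of the maximal leverage of Huber (1973), and $\omega$ is the largest variance of a centred fitted value. Our bounds are in terms of

$$\rho=\{(p+1)(v_0+\lambda)\}^{1/2},$$

which equals $v^{1/2}$ when $p=0$.

## 3 The general two-way crossed design

We treat models (1) and (2) together, under the following condition.

**Condition A**

1. Model (1) or (2) holds, and $[\mathbf 1,X]$ has rank $p+1<n$.
2. For some $b>1$, the true value $\dot\theta$ lies in a compact set $\Theta\subset[1/b,b]^K$. The estimator $\hat\theta$ is any measurable maximiser over $\Theta$ of the normal profile likelihood or of the normal REML criterion.
3. The $\varepsilon_s$ are independent, with mean zero, variance one and $E\varepsilon_s^4\le\kappa$.

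Condition A places no restriction on the pattern of cell counts. The random terms need not be identically distributed, and the maximiser need not be unique. Throughout, $C$ denotes positive constants that depend only on $b$ and $\kappa$. In limits, $b$ and $\kappa$ are fixed and everything else may vary.

We begin with asymptotic linearity.

**Theorem 1.** *Suppose Condition A holds, and write $S=\{\hat\tau(\dot\theta)-\tau\}/v^{1/2}=\sum_sa_s\varepsilon_s$, so that $\sum_sa_s^2=1$. Then, for every target,*

$$\hat\tau-\tau=v^{1/2}(S+R),\qquad E|R|\le C\rho,\qquad\max_s|a_s|\le(bv_0)^{1/2}+\lambda^{1/2}.$$

The next theorem is our main result.

**Theorem 2.** *Suppose Condition A holds. Then, for every target,*

$$\sup_x|P(T\le x)-\Phi(x)|\le C\rho.$$

Lemma S4 shows that $\lambda\le C\omega^{1/3}$ in every table. For fixed $p$, therefore, $T$ is asymptotically standard normal whenever $v\to0$ and $\omega\to0$.

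For targets $\tau_1,\dots,\tau_M$, let $T_1,\dots,T_M$ be the studentised errors and let $\rho_*$ be the largest of their values of $\rho$. Let $\Gamma(\theta)$ be the correlation matrix of the BLUP errors in the model with parameter $\theta$.

**Corollary 3.** *Suppose Condition A holds, and that either*

*(a) $M$ is fixed and $\rho_*\to0$, or*

*(b) $E\exp(\varepsilon_s^2/\kappa)\le2$ for all $s$, and $\rho_*^2\log^7(Mn)\to0$.*

*Let $G\sim N\{0,\Gamma(\dot\theta)\}$. Then $P\{(T_1,\dots,T_M)\in\mathcal A\}-P(G\in\mathcal A)\to0$, uniformly over rectangles $\mathcal A\subset\mathbb R^M$.*

**Remark 1 (balanced tables).** The conditions of Lyu, Sisson and Welsh (2025a) imply $\rho\to0$ for all their individual and cell-level targets; see Section S.7. If their covariates are also bounded, Theorem 2 gives the rate $g^{-1/2}+h^{-1/2}$ for $\alpha_i$ and $\beta_j$. With $m$ replicates per cell, the rate for $\gamma_{ij}$ has the further term $m^{-1/2}$. Corollary 3(a) also holds with any consistent estimator in place of $\hat\theta$ (Section S.4), so it covers the roots of the estimating equations used in that paper.

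**Remark 2 (the rate is sharp).** Take model (1) with $p=0$, $g\ge2$, all $m_{ij}=1$, and all random terms uniform on $\{-1,1\}$. For $\tau=\alpha_1-\alpha_2$, the EBLUP is a multiple of $\bar y_{1.}-\bar y_{2.}$, and $v=2/(h+1)$. If $\alpha_1=\alpha_2$ and $\sum_j(e_{1j}-e_{2j})=0$, then $T=0$. This event has probability $\frac12\binom{2h}{h}4^{-h}\ge1/(4h^{1/2})$. The distance in Theorem 2 is at least half of this, and so is at least $v^{1/2}/12$.

**Remark 3 (three factors).** With three crossed factors, consistency does not imply asymptotic normality, even for known variances. Let $y=\xi_0+\alpha_i+\beta_j+\zeta_k+e$, with levels $0,\dots,g$ and a common non-normal distribution of unit variance for all random terms. Put $m$ observations in each of the cells

$$(0,0,0),\qquad(l,0,l),\ (0,l,l)\quad(1\le l\le g),\qquad(l,l,l+1)\quad(1\le l<g).$$

Let $\mathcal N$ be the space of effect vectors for which $\alpha_i+\beta_j+\zeta_k$ is constant over these cells. If $\alpha_0=\beta_0=\zeta_0=0$, this means that $\alpha_l=\beta_l=-\zeta_l$ and $\alpha_{l+1}=2\alpha_l$ for $l\ge1$. Hence $\mathcal N$ is spanned by the indicator vectors of the three factors and by $\chi=(t,t,-t)$, where $t$ is the centred version of $(0,1,2,4,\dots,2^{g-1})$.

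Take $\tau=\alpha_1-\alpha_0$, with coefficient vector $\ell$. The coefficients of the effects in the errors of unbiased predictors range over $\mathcal N^\perp-\ell$, whose shortest element is $-\chi/|\chi|^2$. As $m\to\infty$, the BLUP error therefore tends in $L_2$ to $-\chi^\top(\alpha,\beta,\zeta)/|\chi|^2$. As $g\to\infty$, the variance of this limit tends to zero, but the share due to $\alpha_g$ tends to $1/4$. Let $m$ grow fast enough with $g$. Then the BLUP is consistent, while Cramér's decomposition theorem excludes a normal limit for its standardised error.

## 4 Conditions on the cell counts

Let $h_i$ and $g_j$ be the numbers of occupied cells in row $i$ and column $j$. Let $\nu$ be the largest number of occupied cells with no two in the same row or column. Define

$$d(\alpha_i)=\min(h_i,\nu),\qquad d(\beta_j)=\min(g_j,\nu),\qquad d(\gamma_{ij})=\min(m_{ij},h_i,g_j,\nu).$$

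**Theorem 4.** *Suppose Condition A holds, with all $m_{ij}\le1$ in the case of model (1). Let $\tau$ be a single random effect and let $d=d(\tau)$. Then*

$$\frac1{9bd^2}\le v_0\le\frac Cd,\qquad v\le C\Big(\frac1d+\omega\Big).\tag{4}$$

*Along any sequence of such designs with $p$ fixed and $\omega\to0$, the following are equivalent:*

1. *$d\to\infty$;*
2. *$v\to0$;*
3. *$T\xrightarrow{D}N(0,1)$ for every choice of distributions satisfying Condition A3 for some $\kappa$.*

**Remark 4.** The upper bounds in (4) also hold in model (1) with arbitrary $m_{ij}$. Their proof gives the following bounds for other targets.

| Target | Upper bound for $v_0$ |
|---|---|
| $\alpha_i-\alpha_{i'}$ | $C(h_i^{-1}+h_{i'}^{-1})$ |
| $\alpha_i+\beta_j$ | $C(h_i^{-1}+g_j^{-1}+\nu^{-1})$ |
| $\alpha_i+\beta_j+\gamma_{ij}$ | $C(m_{ij}^{-1}+\nu^{-1})$ |

In particular, row and column effects in model (2) need no replication. We may even have all $m_{ij}\le1$, so that $\sigma_\gamma^2$ and $\sigma_e^2$ cannot be separated.

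## 5 Mean squared errors of EBLUPs

The number $v$ is the variance of the linear approximation in Theorem 1. It also approximates the exact MSE of the EBLUP.

**Theorem 5.** *Suppose Condition A holds. Then, for every target,*

$$\left|\frac{E(\hat\tau-\tau)^2}{v}-1\right|+E\left|\frac{\hat v}{v}-1\right|\le C\rho.$$

**Corollary 6.** *Fix $0<q<1$. Under Condition A, the coverage probability of the interval*

$$\hat\tau\pm\Phi^{-1}(1-q/2)\hat v^{1/2}$$

*differs from $1-q$ by at most $C\rho$. Let $\hat c_q$ be the $1-q$ quantile of the largest absolute coordinate of an $N\{0,\Gamma(\hat\theta)\}$ vector. Under the conditions of Corollary 3,*

$$P\big(|\hat\tau_l-\tau_l|\le\hat c_q\hat v_l^{1/2}\text{ for }l=1,\dots,M\big)\to1-q.$$

For example, let $p=0$ and let the random terms be uniformly sub-Gaussian. Then the simultaneous intervals for all row effects and all their pairwise differences are asymptotically exact whenever $\min(\nu,h_1,\dots,h_g)/\log^7n\to\infty$. Rows can thus be ranked with simultaneous error control in very sparse tables.

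## 6 Conclusion

The central limit theorem for EBLUPs in two-way crossed models requires neither balance nor identifiable variance components. Subject to a leverage condition on the covariates, it holds whenever the BLUP is consistent. For single effects in the setting of Theorem 4, consistency is also necessary for a distribution-free limit and can be read from the cell counts.

The finite-sample bounds rely on Condition A2, which keeps the estimated variances away from zero and infinity. For unconstrained estimators we obtain the limit distribution only when they are consistent. We have not tried to optimise the dependence on $p$ or $\omega$, or the power of the logarithm in Corollary 3.

## Supplementary Material

### S.1 The coefficients of the BLUP

Form a directed graph with two special vertices $A$ and $B$ and a vertex for each row, column and occupied cell. Its edges are the random terms:

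$$A\xrightarrow{\ \alpha_i\ }\text{row }i\xrightarrow{\ \gamma_{ij}\ }\text{cell }(i,j)\xrightarrow{\ e_{ijk}\ }\text{column }j\xrightarrow{\ \beta_j\ }B.$$

In model (1) there are no cell vertices, and $e_{ijk}$ runs from row $i$ to column $j$. The graph is connected, and each observation is a path from $A$ to $B$.

The *divergence* of a function on the edges is its net outflow at each vertex. The function $(z_s^\top w)_s$ has divergence $\mathbf 1^\top w$ at $A$, $-\mathbf 1^\top w$ at $B$, and zero elsewhere. Conversely, every function with zero divergence off $\{A,B\}$ has this form, with $w$ given by its values on the error edges.

**Lemma S1.** *We have $\max_s|a_s|\le(bv_0)^{1/2}+\lambda^{1/2}$.*

*Proof.* As $w$ varies subject to $\mathbf 1^\top w=\ell_0$, the vector $(z_s^\top w-\ell_s)_s$ ranges over all edge functions with a prescribed divergence. This divergence is integer-valued. Let $f^0$, with weights $w^0$, be the minimiser defining $v_0$. Then $(\dot\theta_sf_s^0)_s$ is orthogonal to every function with zero divergence. So there is a potential $\phi$ on the vertices with

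$$\dot\theta_sf_s^0=\phi(\text{tail of }s)-\phi(\text{head of }s).$$

Fix $t$ with $\min\phi<t<\max\phi$. At least one edge joins $\{\phi>t\}$ to its complement, and every such edge carries positive flow out of that set. The sum of $|f_s^0|$ over these edges is the total divergence of the set, and is therefore a positive integer. Edge $s$ is counted for an interval of values of $t$ of length $\dot\theta_s|f_s^0|$. Integrating over $t$ gives

$$v_0=\sum_s\dot\theta_s(f_s^0)^2\ge\max\phi-\min\phi\ge\max_s\dot\theta_s|f_s^0|.\tag{5}$$

Now put $\ell_*=\ell_x-X^\top w^0$. The predictor $w^{0\top}y+\ell_*^\top\tilde\xi$ is unbiased, with error

$$\sum_sf_s^0u_s+\ell_*^\top(\tilde\xi-\xi).$$

The first term is uncorrelated with every $w^\top y$ having $\mathbf 1^\top w=0$, and hence with $\tilde\xi$. The second is uncorrelated with every $w^\top y$ having $w\perp[\mathbf 1,X]$. So this predictor is the BLUP, and $v=v_0+\ell_*^\top\Omega\ell_*$. By (5) and the Cauchy–Schwarz inequality,

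$$v^{1/2}|a_s|=\dot\theta_s^{1/2}|f_s^0+\ell_*^\top\psi_s|\le b^{1/2}v_0+(\lambda\,\ell_*^\top\Omega\ell_*)^{1/2}.$$

Dividing by $v^{1/2}$ proves the lemma. ∎

### S.2 Information about the variance components

Put two random terms in the same *class* if they have the same vector $z_s$. A class contains at most one term of each of the kinds $\alpha,\beta,\gamma,e$. Its *type* $\pi$ is the set of kinds that it contains, so there are at most 15 types. Let $N_\pi$ be the number of classes of type $\pi$. Write $\delta=\theta-\dot\theta$, and let $\delta_\pi$ and $\dot\theta_\pi$ be the sums of the components of $\delta$ and $\dot\theta$ over $\pi$.

Choose an $n\times(n-p-1)$ matrix $L$ with $L^\top[\mathbf 1,X]=0$ and $L^\top VL=I$. Put

$$\Sigma=\Sigma(\theta)=L^\top V(\theta)L,\qquad J(\theta)=\|\Sigma-I\|_F^2.$$

**Lemma S2.** *For every $\theta\in[1/b,b]^K$ and every type $\pi$,*

$$N_\pi\delta_\pi^2\le C\{J(\theta)+p+1\}.$$

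*Proof.* Say that $w\in\mathbb R^n$ *involves* a class if $z_s^\top w\ne0$ for its members. For each class $c$ we construct vectors $w_c,w_c'$ such that $c$ is the only class involved in both, and $z_s^\top w_c=z_s^\top w_c'=1$ for $s\in c$. Let $1_o$ be the indicator vector of observation $o$. There are three possibilities for the common support of the $z_s$, $s\in c$.

- *A row or column with at least two occupied cells.* Take $w_c=1_o$ and $w_c'=1_{o'}$, with $o,o'$ in different cells of that row or column.
- *One observation $o$ in a cell containing another observation $o'$.* Take $w_c=1_o-1_{o'}$ and $w_c'=1_o$.
- *A whole cell.* Choose $o,o'$ in the cell, distinct if possible. Take $w_c=1_o-1_{o_1}$ and $w_c'=1_{o'}-1_{o_2}$, where $o_1$ is in another cell of the same row and $o_2$ is in another cell of the same column. Omit $1_{o_1}$ or $1_{o_2}$ if there is no such cell.

In the last case, the row effect, the column effect or $e_o$ appears in both $w_c^\top y$ and $w_c'^\top y$ exactly when its support is the cell, as required. Each vector involves at most eight terms, with coefficients $\pm1$.

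Assume $N_\pi\ge1$. Colour all classes independently and uniformly with colours 0, 1 and 2. Retain a class $c$ of type $\pi$ if it has colour 0, all other classes involved in $w_c$ have colour 1, and all other classes involved in $w_c'$ have colour 2. This happens with probability at least $3^{-15}$. Hence some colouring retains $k\ge3^{-15}N_\pi$ classes.

Let $W_1$ and $W_2$ have as columns the vectors $w_c$ and $w_c'$ of the retained classes. For distinct retained classes $c$ and $c'$, the colouring ensures that no class is involved in both $w_c$ and $w'_{c'}$. Therefore

$$W_1^\top V(\delta)W_2=\delta_\pi I_k,\qquad W_1^\top VW_2=\dot\theta_\pi I_k.$$

The second identity shows that $G_l=W_l^\top VW_l$ is nonsingular for $l=1,2$. Its diagonal entries are at most $8b$, so $\det G_l\le(8b)^k$ by Hadamard's inequality.

Put $H=V^{-1/2}V(\delta)V^{-1/2}$. The matrices $V^{1/2}W_lG_l^{-1/2}$ have orthonormal columns. Applying the arithmetic–geometric mean inequality to squared singular values, we obtain

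$$\|H\|_F^2\ge\delta_\pi^2\|G_1^{-1/2}G_2^{-1/2}\|_F^2\ge\frac{k\delta_\pi^2}{(\det G_1\det G_2)^{1/k}}\ge\frac{k\delta_\pi^2}{(8b)^2}.$$

Finally, $\Sigma-I$ is the compression of $H$ to the column space of $V^{1/2}L$, which has codimension $p+1$. Since $\|H\|\le b^2$, we have $\|H\|_F^2\le J(\theta)+2(p+1)b^4$. ∎

### S.3 The effect of estimating the variance components

Define $a(\theta)\in\mathbb R^N$ by $\hat\tau(\theta)-\tau=v^{1/2}a(\theta)^\top\varepsilon$, so that $a(\dot\theta)=a$.

**Lemma S3.** *There are series*

$$U=\sum_l|q_l^\top\varepsilon|,\qquad Y=\sum_l|\varepsilon^\top B_l\varepsilon-\operatorname{tr}B_l|,$$

*with nonrandom coefficients satisfying $\sum_l|q_l|+\sum_l\|B_l\|_F\le C$, and a nonrandom function $0\le\eta(\theta)\le C|\theta-\dot\theta|$, with the following properties. For all $\theta\in[1/b,b]^K$ and all $\varepsilon\in\mathbb R^N$,*

$$|a^\top\varepsilon|\le U,\qquad|\{a(\theta)-a\}^\top\varepsilon|\le\eta(\theta)U,\qquad|v(\theta)/v-1|\le C\eta(\theta).\tag{6}$$

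*Moreover, $Y$ does not depend on the target, and*

$$\eta(\hat\theta)\le C\rho(1+Y).\tag{7}$$

*Proof.* **Step 1: exact formulas.** Let $Q$ have rows $\dot\theta_s^{1/2}z_s^\top L$, and let $D=\operatorname{diag}(\theta_s/\dot\theta_s)$. Then

$$Q^\top Q=I,\qquad L^\top y=Q^\top\varepsilon,\qquad\Sigma=Q^\top DQ.$$

The eigenvalues of $D$ and $\Sigma$, and the ratio $v(\theta)/v$, lie in $[b^{-2},b^2]$. By (3), $a(\theta)$ minimises $x^\top Dx$ over $x\in a+\operatorname{range}(Q)$. Thus $Q^\top a=0$, and

$$a(\theta)=a-Q\Sigma^{-1}Q^\top Da,\qquad\frac{v(\theta)}v=a^\top Da-a^\top DQ\Sigma^{-1}Q^\top Da.\tag{8}$$

**Step 2: a series for the inverse.** In this step, $k=1,\dots,K$ indexes the variance components. Let $D_k$ be the coordinate projection onto the terms of the $k$th kind, and put $A_k=Q^\top D_kQ$. Then $\Sigma=b^2(I-\sum_kt_kA_k)$, where

$$t_k=1-\theta_k/(b^2\dot\theta_k)\in[0,r],\qquad r=1-b^{-4}<1.$$

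For multi-indices $\mu$, with $|\mu|=\sum_k\mu_k$, define $M_\mu$ by $(\sum_k\zeta_kA_k)^j=\sum_{|\mu|=j}\zeta^\mu M_\mu$. If the $\zeta_k$ are complex numbers of modulus one, then $\sum_k\zeta_kA_k$ is a compression of a unitary matrix and has norm at most one. Taking Fourier coefficients gives $\|M_\mu\|\le1$. The Neumann series now gives

$$\Sigma^{-1}=b^{-2}\sum_\mu t^\mu M_\mu,\qquad0\le t^\mu\le r^{|\mu|},\qquad\sum_\mu r^{|\mu|}=b^{4K}.\tag{9}$$

The matrices $M_\mu$ do not depend on $\theta$.

**Step 3: proof of (6).** Suppose first that $v_0<1/(4b)$, so that all $|f_s^0|<1/2$. If $z_s=z_{s'}$, then $\ell_s-\ell_{s'}=f^0_{s'}-f^0_s$ is an integer of modulus less than one, and so is zero. Hence $a_s/\dot\theta_s^{1/2}$ is constant on each class.

Let $a^\pi$ agree with $a$ on the classes of type $\pi$ and vanish elsewhere. For any vector $x$ such that $x_s/\dot\theta_s^{1/2}$ is constant on each class, summing class by class gives

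$$x^\top(D-I)a=\sum_\pi(\delta_\pi/\dot\theta_\pi)\,x^\top a^\pi.\tag{10}$$

This applies to $x=a$ and to every column of $Q$. Define

$$\eta=\eta(\theta)=\sum_\pi|\delta_\pi/\dot\theta_\pi|\,|a^\pi|\le C|\delta|\le C.$$

Then $|a^\top Da-1|\le\eta$, and $Q^\top Da=\sum_\pi(\delta_\pi/\dot\theta_\pi)Q^\top a^\pi$ has norm at most $\eta$. By (8), $|v(\theta)/v-1|\le\eta+b^2\eta^2\le C\eta$. By (8) and (9), the other two inequalities in (6) hold with

$$U=|a^\top\varepsilon|+\sum_{\pi:\,a^\pi\ne0}\ \sum_\mu r^{|\mu|}\frac{|\varepsilon^\top QM_\mu Q^\top a^\pi|}{|a^\pi|}.$$

The norms of the coefficient vectors in this series sum to at most $1+15b^{4K}$.

If $v_0\ge1/(4b)$, use the same argument with every term treated as a class of its own. Then (10) holds automatically. In this case (7) is immediate, because $\eta\le C$ and $\rho\ge(4b)^{-1/2}$.

**Step 4: proof of (7).** Let $\Lambda(\theta)$ be twice the difference between the REML criterion at $\dot\theta$ and at $\theta$. Write $\mathcal Q(B)=\varepsilon^\top B\varepsilon-\operatorname{tr}B$. Since the REML criterion is, up to a constant, the normal log-likelihood of $L^\top y$,

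$$\Lambda(\theta)=\{\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}-I)\}+\mathcal Q\{Q(\Sigma^{-1}-I)Q^\top\}.\tag{11}$$

On $[b^{-2},b^2]$ we have $\log x+x^{-1}-1\ge(x-1)^2/C$. So the first term of (11) is at least $J(\theta)/C$.

Choose a basis $E_1,E_2,\dots$ of the span of $A_1,\dots,A_K$ that is orthonormal for the Frobenius inner product. Put

$$Y=\sum_l\sum_\mu r^{|\mu|}\,|\mathcal Q(QE_lM_\mu Q^\top)|.$$

This has the required form because $\|QE_lM_\mu Q^\top\|_F\le1$. The coordinates of $\Sigma-I$ in this basis are bounded by $J(\theta)^{1/2}$, and $\Sigma^{-1}-I=-(\Sigma-I)\Sigma^{-1}$. By (9), the second term of (11) is bounded in absolute value by $J(\theta)^{1/2}Y$, simultaneously for all $\theta$.

For the REML estimator, $\Lambda(\hat\theta)\le0$. Up to a constant, twice the profile log-likelihood exceeds twice the REML criterion by $\log\det\{[\mathbf 1,X]^\top V(\theta)^{-1}[\mathbf 1,X]\}$. This term differs from its value at $\dot\theta$ by at most $2(p+1)\log b$. For either estimator, therefore,

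$$J(\hat\theta)/C-J(\hat\theta)^{1/2}Y\le\Lambda(\hat\theta)\le2(p+1)\log b.$$

It follows that $J(\hat\theta)^{1/2}\le C\{(p+1)^{1/2}+Y\}$.

When $v_0<1/(4b)$, use $|a^\pi|\le2N_\pi^{1/2}\max_s|a_s|$ together with Lemmas S1 and S2. This gives

$$\eta(\hat\theta)\le C(v_0+\lambda)^{1/2}\{J(\hat\theta)+p+1\}^{1/2}\le C\rho(1+Y),$$

which is (7). ∎

### S.4 Proofs of Theorems 1, 2 and 5

Condition A3 gives $\|q^\top\varepsilon\|_4\le C|q|$ and $\|\mathcal Q(B)\|_2\le C\|B\|_F$. Hence

$$\|U\|_4+\|Y\|_2\le C.\tag{12}$$

*Proof of Theorems 1 and 5.* We have $R=\{a(\hat\theta)-a\}^\top\varepsilon$. Lemma S3 and the bound $\eta\le C$ give

$$|R|\le C\rho(1+Y)U,\qquad|(S+R)^2-S^2|\le C\rho(1+Y)U^2,\qquad|\hat v/v-1|\le C\rho(1+Y).$$

Take expectations, using (12), the Cauchy–Schwarz inequality and $ES^2=1$. Lemma S1 supplies the bound on $\max_s|a_s|$. ∎

*Proof of Theorem 2.* Since $T=(S+R)(v/\hat v)^{1/2}$ and $\hat v/v\in[b^{-2},b^2]$, Lemma S3 gives

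$$|T-S|\le C\eta(\hat\theta)U\le\Delta:=C_1\rho(1+Y)U\tag{13}$$

for a constant $C_1=C_1(b)$. Let a superscript $(s)$ indicate that $\varepsilon_s$ has been replaced by zero.

We use Theorem 2.1 of Chen and Shao (2007) in the following form. Let $S=\sum_sa_s\varepsilon_s$ be a sum of independent centred variables with total variance one, and let $\Delta$ be a measurable function of $\varepsilon$. Then

$$\sup_x|P(S+\Delta\le x)-\Phi(x)|\le6.1\sum_sE|a_s\varepsilon_s|^3+E|S\Delta|+\sum_sE|a_s\varepsilon_s(\Delta-\Delta^{(s)})|.\tag{14}$$

For the $\Delta$ in (13), the first term is at most $C\max_s|a_s|\le C\rho$. The second is at most $C\rho\|S\|_4\|1+Y\|_2\|U\|_4\le C\rho$.

For the third term, note that $|U-U^{(s)}|\le\sum_l|q_{ls}||\varepsilon_s|$ and

$$\mathcal Q(B)-\mathcal Q(B)^{(s)}=B_{ss}\varepsilon_s^2+\varepsilon_s\sum_{s'\ne s}(B_{ss'}+B_{s's})\varepsilon_{s'}.$$

The squared $L_2$ norms of the last expression sum over $s$ to at most $C\|B\|_F^2$. Minkowski's inequality therefore gives

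$$\sum_s\|U-U^{(s)}\|_4^2+\sum_s\|Y-Y^{(s)}\|_2^2\le C.\tag{15}$$

In particular, $\|Y^{(s)}\|_2\le C$. Now

$$\Delta-\Delta^{(s)}=C_1\rho\{(Y-Y^{(s)})U+(1+Y^{(s)})(U-U^{(s)})\}.$$

By Hölder's inequality with exponents $4,2,4$, the third term of (14) is at most

$$C\rho\sum_s|a_s|\big(\|Y-Y^{(s)}\|_2+\|U-U^{(s)}\|_4\big).$$

This is at most $C\rho$, by (15) and $\sum_sa_s^2=1$.

The same bounds hold for $-\Delta$. By (13), $P(S+\Delta\le x)\le P(T\le x)\le P(S-\Delta\le x)$, which completes the proof. ∎

The first inequality in (13) holds for any estimator with values in $[1/b,b]^K$. After enlarging $b$, any consistent estimator lies in this set with probability tending to one. Since $\eta(\theta)\le C|\theta-\dot\theta|$, we have $T-S=o_p(1)$ for such an estimator. This is the only property of the estimator used in the proof of Corollary 3(a).

### S.5 Proofs of Corollaries 3 and 6

We use three published results, in which the constants are absolute.

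**(i)** (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1.) Let $X_1,\dots,X_N$ be independent centred vectors in $\mathbb R^M$, with $N\ge4$ and $M\ge3$, and let $B_N\ge1$. Suppose that, for all $l$ and $s$ and for $k=1,2$,

$$N^{-1}\sum_sEX_{sl}^2=1,\qquad N^{-1}\sum_sE|X_{sl}|^{2+k}\le B_N^k,\qquad E\exp(|X_{sl}|/B_N)\le2.$$

Then the rectangle probabilities of $N^{-1/2}\sum_sX_s$ differ from those of the centred normal vector with the same covariance by at most $C\{B_N^2\log^7(MN)/N\}^{1/6}$.

**(ii)** (Nazarov's inequality; Lemma A.1 of the same paper, applied to $(G,-G)$.) Let $G$ be centred normal in $\mathbb R^M$ with unit variances. Moving the faces of a rectangle by at most $t$ changes its probability by at most $Ct\log^{1/2}(2M)$.

**(iii)** (Chernozhukov, Chetverikov and Kato, 2015, Theorem 2, applied in the same way.) Suppose the covariance matrices of two such vectors differ entrywise by at most $t$. Then the distribution functions of their largest absolute coordinates differ by at most $Ct^{1/3}\{1\vee\log(2M/t)\}^{2/3}$.

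*Proof of Corollary 3.* Let $S_l=\sum_sa_{ls}\varepsilon_s$ and $U_l$ correspond to $\tau_l$.

In case (a), it suffices to consider subsequences along which $\Gamma(\dot\theta)$ converges. Lemma S1, Lyapunov's theorem and the Cramér–Wold device give the joint normal limit of the $S_l$. By (13), the $T_l$ have the same limit. The limiting marginals are continuous, so the convergence is uniform over rectangles.

In case (b), apply (i) with $X_{sl}=N^{1/2}a_{ls}\varepsilon_s$ and $B_N=CN^{1/2}\rho_*$, repeating targets if $M<3$. Its hypotheses hold because $N^{-1/2}\le\max_s|a_{ls}|\le C\rho_*$. Its bound tends to zero because $N\le4n$. Each $U_l$ has sub-Gaussian norm at most $C$, by the triangle inequality for that norm. Since $Y$ is common to all targets, (13) gives

$$\max_l|T_l-S_l|=O_p\{\rho_*\log^{1/2}(2M)\}.$$

The result follows from (ii), as $\rho_*\log(2M)\to0$. ∎

*Proof of Corollary 6.* The first assertion follows from Theorem 2.

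For the second, all targets eventually have $v_0<1/(4b)$. For two targets with coefficient vectors $a$ and $a'$, (8) gives

$$a(\theta)^\top Da'(\theta)=a^\top Da'-a^\top DQ\Sigma^{-1}Q^\top Da'.$$

By (10) with $x=a'$, this differs from $a^\top a'$ by at most $C\eta(\theta)$. Normalising with (6) and using (7), every entry of $\Gamma(\hat\theta)-\Gamma(\dot\theta)$ is at most $C\rho_*(1+Y)$ in absolute value.

Let $F$ be the continuous distribution function of $\max_l|G_l|$. Since $\rho_*\log^2(2M)\to0$, (iii) gives $F(\hat c_q)\to1-q$ in probability. For each small $t>0$, therefore, $\hat c_q$ lies between the nonrandom $1-q-t$ and $1-q+t$ quantiles of $F$ with probability tending to one. Apply Corollary 3 at these two quantiles and let $t\downarrow0$. ∎

### S.6 Proof of Theorem 4

We first bound the leverage.

**Lemma S4.** *In every table, $\lambda\le C\omega^{1/3}$.*

*Proof.* Since $\lambda\le1$, we may assume $0<\omega\le1$. Fix $t\in\mathbb R^p$ with $t^\top\Omega t=1$. Write $t^\top\tilde\xi=w^\top y$ and $f_s=z_s^\top w=t^\top\psi_s$. It suffices to show that $\max_s|f_s|\le C\omega^{1/6}$.

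We have $\sum_s\dot\theta_sf_s^2=1$ and $\mathbf 1^\top w=0$. The generalised least squares formula gives

$$Vw=\phi_0\mathbf 1+x^*,\qquad x_o^*=(x_o-\bar x)^\top\Omega t,\qquad|x_o^*|\le\omega^{1/2},\tag{16}$$

for some constant $\phi_0$. Define

$$\phi(A)=\phi_0,\quad\phi(B)=0,\quad\phi(\text{row }i)=\phi_0-\dot\sigma_\alpha^2f_{\alpha_i},\quad\phi(\text{column }j)=\dot\sigma_\beta^2f_{\beta_j}.$$

Put $F_{ij}=\sum_kw_{ijk}$, and set $\dot\sigma_\gamma^2=0$ in model (1). Then (16) reads

$$\dot\sigma_\gamma^2F_{ij}+\dot\sigma_e^2w_{ijk}=\phi(\text{row }i)-\phi(\text{column }j)+x_{ijk}^*.$$

Averaging over $k$ gives

$$(\dot\sigma_\gamma^2+\dot\sigma_e^2/m_{ij})F_{ij}=\phi(\text{row }i)-\phi(\text{column }j)+\bar x_{ij}^*.\tag{17}$$

Let $\mathcal R=\max\phi-\min\phi$. The last three displays imply $\dot\theta_s|f_s|\le2(\mathcal R+\omega^{1/2})$ for all $s$. It remains to bound $\mathcal R$.

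Replace each occupied cell by one edge from its row to its column, carrying $F_{ij}$. The resulting flow has zero divergence everywhere. Suppose two consecutive values of $\phi$ differed by more than $\omega^{1/2}$. By (17) and the definition of $\phi$, every edge across this gap would carry positive flow from the higher side to the lower. Such an edge exists by connectedness, which contradicts zero divergence. Thus all gaps are at most $\omega^{1/2}$.

If $\mathcal R<9\omega^{1/2}$, we are done. Otherwise, $\phi(A)$ and $\phi(B)$ divide $[\min\phi,\max\phi]$ into at most three intervals, one of which has length at least $\mathcal R/3$. Its middle third contains at least $\mathcal R/(18\omega^{1/2})$ values of $\phi$. Each is at distance at least $\mathcal R/9$ from both $\phi(A)$ and $\phi(B)$. Each therefore belongs to a row or column whose effect has $\dot\theta_s|f_s|\ge\mathcal R/9$. Hence

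$$1=\sum_s\dot\theta_sf_s^2\ge\mathcal R^3/(C\omega^{1/2}),$$

so $\mathcal R\le C\omega^{1/6}$. ∎

*Upper bounds in (4).* Form four averages of the entries of $y-X\xi$:

- $\bar y_{\rm row}$ uses one observation from each occupied cell in row $i$;
- $\bar y_{\rm col}$ uses one observation from each occupied cell in column $j$;
- $\bar y_{\rm cell}$ uses all observations in cell $(i,j)$;
- $\bar y_0$ uses $\nu$ observations in distinct rows and distinct columns.

They predict $\xi_0+\alpha_i$, $\xi_0+\beta_j$, $\xi_0+\alpha_i+\beta_j+\gamma_{ij}$ and $\xi_0$, with MSEs at most $3b/h_i$, $3b/g_j$, $b/m_{ij}$ and $4b/\nu$. Predict $\alpha_i$, $\beta_j$ and $\gamma_{ij}$ by

$$\bar y_{\rm row}-\bar y_0,\qquad\bar y_{\rm col}-\bar y_0,\qquad\bar y_{\rm cell}-\bar y_{\rm row}-\bar y_{\rm col}+\bar y_0.$$

This gives $v_0\le C/d$, and the corresponding combinations give the bounds in Remark 4. The weights of these predictors sum to zero and have absolute sum at most four. Replacing $\xi$ by $\tilde\xi$ therefore preserves unbiasedness and adds an error of $L_2$ norm at most $4\omega^{1/2}$. This proves the bound for $v$.

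*Lower bound in (4).* Let $\tau=u_s$. Then $f^0$ is a function with zero divergence minus the indicator of edge $s$. Its net flow across any cut containing $s$ is $\pm1$. If the cut has $k$ edges, the Cauchy–Schwarz inequality gives $v_0\ge1/(bk)$. We use four cuts; in model (1), the single error edge of a cell takes the place of its interaction edge.

- The cut around the vertex of row $i$ has $h_i+1$ edges, including $\alpha_i$ and $\gamma_{ij}$.
- The cut around column $j$ together with its cell vertices has $g_j+1$ edges, including $\beta_j$ and $\gamma_{ij}$.
- In model (2), the cut around cell $(i,j)$ has $m_{ij}+1$ edges, including $\gamma_{ij}$.
- By König's theorem, some $\nu$ rows and columns cover all occupied cells. Add the row and column indexing $\tau$, where defined, to obtain sets $\mathcal I$ and $\mathcal J$. Cut around $A$, the rows outside $\mathcal I$, and the columns in $\mathcal J$ with their cell vertices. The cut consists of the effects of the rows in $\mathcal I$, the columns in $\mathcal J$ and the occupied cells in $\mathcal I\times\mathcal J$. It contains $s$ and has at most $(\nu+2)^2$ edges.

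One of these cuts contains $s$ and has at most $(d+2)^2\le9d^2$ edges. This proves (4).

*The equivalences.* Statements 1 and 2 are equivalent by (4) and $v_0\le v$. They imply statement 3 by Theorem 2 and Lemma S4.

Suppose instead that $v\ge v_*>0$ along a subsequence, and give every $\varepsilon_{s'}$ the Laplace distribution with unit variance. For $\tau=u_s$, the unbiased weights form a linear space. The optimal $w$ at $\theta$ therefore satisfies $\sum_{s'}\theta_{s'}f_{s'}z_{s'}^\top w=0$, that is, $v(\theta)=-\theta_sf_s$. Thus $|a_s(\theta)|\ge v_*^{1/2}/C$ for all $\theta\in\Theta$. Applying (6) with $\varepsilon_s$ set to zero gives

$$|T|\ge v_*^{1/2}|\varepsilon_s|/C-CU^{(s)}.$$

The variable $U^{(s)}$ is independent of $\varepsilon_s$, and $EU^{(s)}\le C$. By Markov's inequality, there is a constant $C_*=C_*(b,v_*)$ such that

$$P(|T|>x)\ge\tfrac12\exp\{-C_*(x+1)\}\qquad\text{for all }x>0$$

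along the subsequence. For large fixed $x$, the right side exceeds $2\{1-\Phi(x)\}$, so statement 3 fails. ∎

### S.7 Verification of Remark 1

In a balanced table, $V^{-1}=\sum_k\Pi_k/\lambda_k$ (Searle and Henderson, 1979). Here the $\Pi_k$ are the orthogonal projections of the analysis of variance, and $\lambda_k$ are the corresponding eigenvalues of $V$.

Condition B4 of Lyu, Sisson and Welsh (2025a) requires the normalised covariate sums of squares in the row, column, interaction and within-cell strata to have positive definite limits. Consequently, for large tables, $\Omega^{-1}$ is bounded below by a positive multiple of $\operatorname{diag}(gI,hI,ghI,nI)$. The four blocks correspond to the row, column, interaction and within-cell covariates.

Split each centred covariate into its components in these strata. Their $2+\delta$ moment conditions make the largest square of the component in its own stratum $o(g)$, $o(h)$, $o(gh)$ or $o(n)$, respectively. Its components in coarser strata have largest squares $O(g)$, $O(h)$ or $O(gh)$, which are of smaller order than the normalisation of its block. Hence $\omega\to0$. For bounded covariates, $\omega=O(g^{-1}+h^{-1})$. The same argument, with three strata, applies under their Condition A4.

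In a balanced table $\mathbf 1$ is an eigenvector of $V$, so $\phi_0=0$ in (16) and $f_s=\sum_kz_s^\top\Pi_kx^*/\lambda_k$. Each $\Pi_k$ is a signed sum of at most four averaging operators, so $|z_s^\top\Pi_kx^*|\le4|z_s|^2\omega^{1/2}$. Also, $\lambda_k\ge\dot\theta_s|z_s|^2$ whenever $\Pi_kz_s\ne0$. It follows that $\lambda\le C\omega$. Since $h_i=h$, $g_j=g$ and $\nu=\min(g,h)$, the assertions about $\rho$ follow from (4) and Remark 4.

## References

Barooah, P. and Hespanha, J. P. (2009). Error scaling laws for linear optimal estimation from relative measurements. arXiv:0904.2863.

Chatterjee, S., Lahiri, P. and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. *Annals of Statistics* 36, 1221–1245.

Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13, 581–599.

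Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* 162, 47–70.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability* 45, 2309–2352.

Gao, K. and Owen, A. B. (2020). Estimation and inference for very large linear mixed effects models. *Statistica Sinica* 30, 1741–1771.

Henderson, C. R. (1975). Best linear unbiased estimation and prediction under a selection model. *Biometrics* 31, 423–447.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Annals of Statistics* 1, 799–821.

Jiang, J. (1998). Asymptotic properties of the empirical BLUP and BLUE in mixed linear models. *Statistica Sinica* 8, 861–885.

Jiang, J., Wand, M. P. and Ghosh, S. (2024). Precise asymptotics for linear mixed models with crossed random effects. arXiv:2409.05066.

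Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica* 87, 1543–1560.

Kackar, R. N. and Harville, D. A. (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. *Journal of the American Statistical Association* 79, 853–862.

Lyu, Z., Sisson, S. A. and Welsh, A. H. (2024). Increasing dimension asymptotics for two-way crossed mixed effect models. *Annals of Statistics* 52, 2956–2978.

Lyu, Z., Sisson, S. A. and Welsh, A. H. (2025a). Asymptotics for EBLUPs within crossed mixed effect models. arXiv:2502.04723.

Lyu, Z., Sisson, S. A. and Welsh, A. H. (2025b). On the inverse of covariance matrices for unbalanced crossed designs. arXiv:2512.09273.

Lyu, Z. and Welsh, A. H. (2022). Asymptotics for EBLUPs: nested error regression models. *Journal of the American Statistical Association* 117, 2028–2042.

Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. *Journal of the American Statistical Association* 85, 163–171.

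Searle, S. R. and Henderson, H. V. (1979). Dispersion matrices for variance components models. *Journal of the American Statistical Association* 74, 465–470.

Tjur, T. (1991). Block designs and electrical networks. *Annals of Statistics* 19, 1010–1027.
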